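\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\ia}{\mathtt{a}}
\newcommand{\ib}{\mathtt{b}}
\newcommand{\ic}{\mathtt{c}}
\newcommand{\ir}{\mathtt{r}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof that a class of time-invariant Markoff channels has no finite-letter characterization in the sense of Agarwal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agarwal defined a class of finite-letter characterizations (FLCs) of capacity. His theorem states that, for some family of finite state machine channels with common alphabets, no FLC gives the capacity of every member, the initial state being known. His proof uses the decidability of real closed fields and an undecidability theorem for channel capacity. We give a short, self-contained proof which uses neither. We write down a one-parameter family of six-state channels whose capacity at the parameter $i/j$, for $j$ odd, is $i \bmod 2$. The theorem then follows from compactness and the Baire category theorem on a half-line. The proof covers every FLC allowed by the definition, including those with strict inequalities.
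\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper we give an elementary proof of the main theorem of Agarwal \cite[Theorem 2]{Ag}: there is a set of finite state machine channels (FSMCs), with common input, output and state spaces, for which no FLC is admissible. An FLC describes rates by finitely many relations among conditional mutual informations, under polynomial constraints which involve the channel. It is admissible if it gives the capacity region of each channel in the set. These definitions are recalled in Section \ref{Def}.

The proof in \cite{Ag} turns an admissible FLC into an algorithm for approximating capacity, by means of Tarski's decision procedure and a continuity estimate for entropy. It then quotes the theorem of Elkouss and P\'erez-Garc\'ia \cite{EG} that no such algorithm exists for a family with $10$ inputs and $62$ states. That theorem rests in turn on an undecidability theorem for probabilistic automata, an amplification construction and a coding theorem.

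Boche, Schaefer and Poor \cite[Theorems 32 and 33]{BSP} found a more direct route to a related statement. They show that capacity is discontinuous already for two-state channels, and thereby exclude finite-letter formulas whose value is continuous in the channel; see \cite{GBSP} for channels with feedback. This does not give Agarwal's theorem, because the value of an FLC need not be continuous. Indeed, in Subsection \ref{Disc} we exhibit an admissible FLC for a two-state family whose capacity jumps from $0$ to $1$.

We use a weaker property, which all FLCs have. Along a continuous family of channels, the parameters at which an FLC allows a rate above $\frac12$ form a countable union of closed sets. This is proved in Section \ref{Closed}. In Section \ref{NE} we give a family with $4$ inputs, $2$ outputs and $6$ states for which the parameters with capacity above $\frac12$ do not form such a union. Its analysis is a recursion in one real variable, and the only code needed sends the message bits unencoded. No computability theory enters. Apart from compactness and the continuity of entropy, the only outside fact used is Baire's theorem.

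Section \ref{Rec} draws some consequences, which bear on two questions raised in \cite{Ag}. \ref{Rat}, which is not needed for the theorem, uses a result of Wilkie to show that the members of the family with rational transition probabilities already suffice.

\section{FLCs} \label{Def}

An FSMC has finite input, output and state spaces and a transition law $q(y,s|x,s')$, the probability of output $y$ and next state $s$ when input $x$ is applied in state $s'$. We write $\vec q_d$ for the vector of these probabilities for the channel $d$. As in \cite{Ag,EG}, the initial state is fixed and known at both ends, and there is no feedback. A rate $R\ge 0$ is achievable if there are codes of length $N$ with at least $2^{NR}$ messages whose average error probability tends to $0$ as $N\to\infty$. The capacity $C_d$ is the supremum of the achievable rates.

For point-to-point channels, the definition in \cite[Section 2]{Ag} reads as follows. Fix finite sets $\mathbb X_1,\dots,\mathbb X_k$, and let $\vec p$ be the distribution of a random vector $(X_1,\dots,X_k)$ on their product. An FLC has two parts, neither of which depends on $d$.
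\begin{enumerate}
\item Representation: finitely many relations
\[
\beta_r R+g_r(\vec p)\ \bowtie_r\ 0,\qquad \bowtie_r\ \in\{\le,<,=,>,\ge\},
\]
where $\beta_r$ is a constant and $g_r$ is a linear combination of conditional mutual informations between groups of the $X_i$.
\item Constraints: finitely many polynomial equations $f_i(\vec p,\vec q_d)=0$.
\end{enumerate}
In \cite{Ag} the coefficients are computable in the first part and algebraic in the second. We allow any real coefficients. Each $g_r$ is a linear combination of entropies of marginals of $\vec p$, so it is continuous on the probability simplex.

A rate $R\geq 0$ is \emph{feasible} for $d$ if some $\vec p$ satisfies all the relations and constraints. The FLC is \emph{admissible} for a set $\mathbb D$ of channels if, for each $d\in\mathbb D$, the closure of the set of feasible rates is $[0,C_d]$. In that case, for each $d\in\mathbb D$,
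\begin{equation}\label{Adm}
C_d>\tfrac12\iff\text{some $R>\tfrac12$ is feasible for $d$.}
\end{equation}

\section{A topological property of FLCs} \label{Closed}

\begin{lem}\label{LF}
Let $d_t$, $t\ge0$, be FSMCs with common input, output and state spaces, whose transition probabilities are continuous in $t$. For any FLC, the set
\[
\mathbb A=\{t\ge0:\text{some $R>\tfrac12$ is feasible for $d_t$}\}
\]
is a countable union of closed sets.
\end{lem}

\begin{proof}
The relations, the constraints and the condition $R>\frac12$ amount to finitely many conditions of the form $g\ge0$ or $g>0$, with each $g$ continuous in $(t,\vec p,R)$. For $\ell=1,2,\dots$, replace every $g>0$ by $g\ge1/\ell$, and add the conditions $t,R\in[0,\ell]$. The solutions form a compact set, so its projection on the $t$-axis is closed. The union of these projections is $\mathbb A$.
\end{proof}

\section{Non-existence of an admissible FLC for a family of six-state FSMCs} \label{NE}

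For $t\ge0$, the channel $d_t$ has inputs $\ia,\ib,\ic,\ir$, outputs $0,1$ and states $0,1,2,3,G,B$. It starts in state $0$. The output is $1$ when $\ia$ is applied in state $G$, and is $0$ in all other cases. The states $G$ (good) and $B$ (bad) are absorbing. The other transitions are given in the table, with their probabilities in parentheses. All remaining probability goes to state $0$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccc}
\text{from} & \ia & \ib & \ic & \ir\\ \hline
0 & - & - & - & 1,2,3\ (\frac14\text{ each})\\
1 & 1\ (1) & 1\ (\frac1{16}) & 1,2,3\ (\frac1{12}\text{ each}) & B\ (1)\\
2 & 2\ (2^{-t}) & 2\ (\frac14) & 2\ (\frac13) & G\ (1)\\
3 & 3\ (4^{-t}) & 3\ (1) & 1,2,3\ (\frac13\text{ each}) & B\ (1)
\end{array}
\]
Let $V(t)$ be the supremum, over all finite input words, of the probability of ending in state $G$.

\begin{lem}\label{LC}
The capacity of $d_t$ is $1$ if $V(t)=1$, and is $0$ otherwise.
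\end{lem}

\begin{proof}
The output is binary, so the capacity is at most $1$. Suppose $V(t)=1$, and let $\delta>0$. Send a fixed word which reaches $G$ with probability at least $1-\delta$, followed by the message bits, written as $\ia$ and $\ib$. The error probability is at most $\delta$, and the rate tends to $1$ with the length of the message.

Suppose $V(t)<1$. Since $G$ is absorbing, every codeword produces the all-zero output with probability at least $1-V(t)$. This output is decoded as only one message. Hence every code with two or more messages has average error probability at least $(1-V(t))/2$.
\end{proof}

\begin{lem}\label{LV}
Let $i\ge0$ and $j\ge1$ be integers, with $j$ odd. Then $V(i/j)=1$ if and only if $i$ is odd.
\end{lem}

\begin{proof}
Put $t=i/j$, and let $(u,v,w)$ be the probabilities of the states $1,2,3$. The inputs $\ia$, $\ib$, $\ic$ send this vector to
\[
(u,\,2^{-t}v,\,4^{-t}w),\qquad \tfrac1{16}(u,\,4v,\,16w),\qquad \tfrac1{12}(u+4w,\ u+4v+4w,\ u+4w)
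\]
respectively, and do not change $\Pr(G)$ or $\Pr(B)$. The input $\ir$ adds $v$ to $\Pr(G)$ and $u+w$ to $\Pr(B)$, and makes $(u,v,w)$ a multiple of $(1,1,1)$. Before the first $\ir$ the vector is zero.

Suppose that the vector is a multiple of $(1,\rho,1)$. After $m\ge0$ inputs $\ia$ and $n\ge0$ inputs $\ib$, in any order, it is a multiple of $(1,z\rho,z^2)$, where $z=2^{2n-mt}$. If the next input is $\ic$, the vector becomes a multiple of $(1,\rho',1)$, where
\begin{equation}\label{Step}
\rho'=1+\frac{4z}{1+4z^2}\,\rho=1+\frac{2}{2^{\xi}+2^{-\xi}}\,\rho,\qquad \xi=2n+1-mt.
\end{equation}
If instead the next input is $\ir$, the increase of $\Pr(G)$ equals the increase of $\Pr(B)$ multiplied by
\begin{equation}\label{Odds}
\frac{z\rho}{1+z^2}\le\frac\rho2,\qquad\text{with equality if $m=n=0$.}
\end{equation}

\emph{Let $i$ be odd.} The choice $m=j$, $n=(i-1)/2$ gives $\xi=0$ and $\rho'=1+\rho$. So the word $\sigma=\ir\,(\ia^j\,\ib^{(i-1)/2}\,\ic)^{\ell}$ produces $\rho=\ell+1$. Send $\sigma$ repeatedly. By (\ref{Odds}), $\Pr(G)=\frac{\ell+1}{2}\Pr(B)$ at all times. From each of the states $0,1,2,3$, the word $\sigma\sigma$ leads into $\{G,B\}$ with positive probability, so $\Pr(G)+\Pr(B)\to1$. Thus $V(t)\ge(\ell+1)/(\ell+3)$ for every $\ell$, and $V(t)=1$.

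\emph{Let $i$ be even.} For all $m,n$, the integer $j\xi=j(2n+1)-mi$ is odd, so $|\xi|\ge1/j$. Hence (\ref{Step}) gives $\rho'\le1+\eta\rho$, where $\eta=2/(2^{1/j}+2^{-1/j})<1$. Put $K=1/(1-\eta)$, so that $1+\eta K=K$. Each $\ir$ resets $\rho$ to $1$, so by induction $\rho\le K$ along every input word. By (\ref{Odds}), $\Pr(G)\le\frac K2\Pr(B)$ at all times. Thus $V(t)\le K/(K+2)<1$.
\end{proof}

\begin{thm}\label{Main}
The channels in $\mathbb D=\{d_t:t\ge0\}$ have common input, output and state spaces and a common initial state, and no FLC is admissible for $\mathbb D$.
\end{thm}

\begin{proof}
Suppose that some FLC is admissible. By (\ref{Adm}) and Lemmas \ref{LF} and \ref{LC}, the set $\{t:V(t)=1\}$ is a countable union of closed sets. Its complement is the union of the sets $\{t:V(t)\le1-1/\ell\}$, $\ell\ge1$. These are closed too, because for each input word the probability of ending in $G$ is continuous in $t$.

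Baire's theorem says that if countably many closed sets cover $[0,\infty)$, then one of them contains an interval of positive length. On that interval either $V=1$ everywhere or $V<1$ everywhere. But for large odd $j$ the interval contains two consecutive fractions $i/j$ and $(i+1)/j$. This contradicts Lemma \ref{LV}.
\end{proof}

\section{Recapitulation, discussions and research directions} \label{Rec}

\subsection{Recapitulation}

The channel $d_t$ carries one bit per use if the sender can reach $G$ with probability arbitrarily close to $1$, and carries nothing otherwise. Each case occurs on a dense set of parameters, and the second set is a countable union of closed sets. An admissible FLC would make the first set such a union as well, which Baire's theorem forbids.

\subsection{Discussions and research directions} \label{Disc}

\begin{itemize}

\item \emph{More general characterizations.} The last item of \cite[Section 5.2]{Ag} asks whether Tarski's theorem can be avoided, and conjectures that the non-existence theorem extends to more general functions and to relations which are non-linear in the rate. The proof above answers the question. It also confirms this extension for arbitrary continuous functions of $(R,\vec p,\vec q_d)$, since Lemma \ref{LF} uses only continuity.

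The conclusion of Lemma \ref{LF} is preserved under countable unions. So Theorem \ref{Main} also holds for the union of the feasible sets of countably many FLCs. In particular, the auxiliary alphabets may be allowed all finite sizes.

\item \emph{Approximation.} Let $\phi(t)$ be the supremum of the rates which an FLC makes feasible for $d_t$, or $0$ if there are none. If $|\phi(t)-C_{d_t}|<\frac12$ for all $t$, then (\ref{Adm}) holds, because each capacity is $0$ or $1$. The proof of Theorem \ref{Main} used admissibility only through (\ref{Adm}). So no FLC has error less than $\frac12$ at every member of $\mathbb D$.

\item \emph{Upper bounds only.} The proof of \cite[Lemma 1]{Ag} takes each relation to be an upper bound on $R$. If every relation has the form $R\le g_r(\vec p)$ or $R<g_r(\vec p)$, a two-state discontinuity of the kind used in \cite{BSP} is enough.

Let $e_\epsilon$ have inputs $\ia,\ib$, states $0,G$ and the output rule of Section \ref{NE}. It starts in state $0$, and at each use moves to the absorbing state $G$ with probability $\epsilon$. By the proof of Lemma \ref{LC}, its capacity is $1$ for $\epsilon>0$ and $0$ for $\epsilon=0$. Suppose an FLC of this form were admissible for $\{e_0,e_1,e_{1/2},e_{1/3},\dots\}$. For each $\ell$, some $\vec p_\ell$ would meet the constraints for $e_{1/\ell}$ and have $g_r(\vec p_\ell)>\frac12$ for all $r$. A limit point of the $\vec p_\ell$ would meet the constraints for $e_0$ and make $R=\frac14$ feasible for $e_0$, a contradiction.

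\item \emph{Why a discontinuity is not enough in general.} Take binary $X_1,\dots,X_4$ and the FLC
\[
R\le I(X_1;X_2),\quad I(X_3;X_4)>0,\quad 4\Pr(X_1=1)\Pr(X_3=1)=\epsilon,
\]
where $\epsilon$ is read off as a transition probability of $e_\epsilon$. For $\epsilon>0$ the feasible set is $[0,1]$: take $X_1=X_2$ uniform, and $X_3=X_4$ with $\Pr(X_3=1)=\epsilon/2$. For $\epsilon=0$ the strict inequality forces $\Pr(X_3=1)>0$, so $X_1$ is constant and the feasible set is $\{0\}$. This FLC is therefore admissible for all the $e_\epsilon$. This is the reason for using the family $d_t$.

\item \emph{Other classes of channels.} The channels of \cite{EG} are information stable. This is not part of Agarwal's theorem, and we do not claim it for the $d_t$. Our argument depends on absorbing states, and it does not address the questions in \cite{Ag} about indecomposable channels and memoryless networks. It would be interesting to know whether an argument of similar length applies to indecomposable channels.

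\end{itemize}

\section{Acknowledgements}

The definition of an FLC and the non-existence theorem are due to Agarwal \cite{Ag}. Letting a probabilistic automaton switch a noiseless channel on is an idea from \cite{EG} and from the appendix of \cite{Ag}, where the good state is also absorbing. The use of a topological obstruction to finite-letter formulas follows \cite{BSP}. Repeating a rarely decisive experiment, in order to turn good odds into a probability close to $1$, goes back to Freivalds \cite{Fr} and was used by Gimbert and Oualhadj \cite{GO}. The connection between unbounded ratios and automata of value $1$ is developed in \cite[Section 5]{CKMP}. The value $1$ problem is known to be complete at the second level of the arithmetical hierarchy \cite{CSV} (see also \cite{Fij}), and the family $d_t$ may be viewed as a small topological counterpart of that fact.

\begin{thebibliography}{99}

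\bibitem{Ag} M. Agarwal, Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels, arXiv:1804.05977, 2018.

\bibitem{EG} D. Elkouss, D. P\'erez-Garc\'ia, Memory effects can make the transmission capability of a communication channel uncomputable, Nature Communications 9 (2018) 1149; arXiv:1601.06101.

\bibitem{BSP} H. Boche, R. F. Schaefer, H. V. Poor, Shannon meets Turing: non-computability and non-approximability of the finite state channel capacity, arXiv:2008.13270, 2020.

\bibitem{GBSP} A. Grigorescu, H. Boche, R. F. Schaefer, H. V. Poor, Capacity of finite state channels with feedback: algorithmic and optimization theoretic properties, arXiv:2201.11639, 2022.

\bibitem{Fr} R. Freivalds, Probabilistic two-way machines, in: Mathematical Foundations of Computer Science, Springer, 1981, pp. 33--45.

\bibitem{GO} H. Gimbert, Y. Oualhadj, Probabilistic automata on finite words: decidable and undecidable problems, in: Automata, Languages and Programming, Springer, 2010, pp. 527--538.

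\bibitem{CKMP} D. Chistikov, S. Kiefer, A. S. Murawski, D. Purser, The big-O problem, Logical Methods in Computer Science 18 (2022); arXiv:2007.07694.

\bibitem{CSV} R. Chadha, A. P. Sistla, M. Viswanathan, Probabilistic automata with isolated cut-points, in: Mathematical Foundations of Computer Science, Springer, 2013.

\bibitem{Fij} N. Fijalkow, What is known about the value 1 problem for probabilistic automata?, arXiv:1410.3770, 2014.

\bibitem{Wi} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051--1094.

\bibitem{MIMO} The capacity of a one-bit MIMO channel almost never has an exact expression: non-analyticity in the power, arXiv:2612.27133, 2026.

\end{thebibliography}

\appendix

\section{Non-existence of an admissible FLC for channels with rational transition probabilities} \label{Rat}

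Agarwal's theorem does not ask for rational transition probabilities, but the family used in \cite{Ag} has them. So do the channels $d_0,d_1,d_2,\dots$, whose capacities are $0,1,0,1,\dots$ by Lemmas \ref{LC} and \ref{LV}.

To treat this countable family we replace Baire's theorem by a much deeper result, the o-minimality of the real exponential field \cite{Wi}. It states that every subset of $\mathbb R$ which is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. For another use of o-minimal structures in the study of capacity formulas, see \cite{MIMO}.

\begin{prop}
No FLC is admissible for $\{d_0,d_1,d_2,\dots\}$.
\end{prop}

\begin{proof}
Fix an FLC, and form the set $\mathbb A$ of Lemma \ref{LF} for the whole family $d_t$, $t\ge0$. The functions $2^{-t}$ and $x\ln x$ (with value $0$ at $x=0$) are definable. Hence so are the transition probabilities of $d_t$, the functions $g_r$, and the set $\mathbb A$. Therefore $\mathbb A$ is either bounded or contains all large $t$. If the FLC were admissible for $\{d_0,d_1,d_2,\dots\}$, then by (\ref{Adm}) the set $\mathbb A$ would contain every odd positive integer and no even one, a contradiction.
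\end{proof}

\end{document}
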